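# ON THE COMPUTATION OF MULTIPLE INTEGER KNAPSACK POLYHEDRA IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to describe the convex hull of the integer points of a polytope given by $m$ inequalities in a fixed number $n\ge2$ of variables, with integer coefficients of absolute value at most $2^\varphi$. Multiple integer knapsack polyhedra are a special case. For any fixed $\varepsilon>0$ we list the vertices with $O(m^{\lfloor n/2\rfloor}\varphi^{n-1}\log m+m^{\lfloor n/2\rfloor+\varepsilon})$ expected arithmetic operations. For fixed $m$ the algorithm is deterministic, and its cost $O(\varphi^{n-1})$ is optimal in the worst case, already for one knapsack constraint. We also compute all faces with $(m^{\lfloor n/2\rfloor+\varepsilon}+T)\,\varphi\log^{O(1)}(m\varphi)$ expected bit operations, where $T$ is the number of flags of the hull. With two variables and $f$ facets, $(m+f)\,\varphi\log^{O(1)}(m\varphi)$ bit operations suffice deterministically.

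**AMS Subject Classification:** 90C10, 52B20, 68Q25

**Key Words:** polyhedral description, knapsack sets, integer hull, basis reduction

## 1. Introduction

Optimizing over a multiple integer knapsack set is NP-hard, but it takes polynomial time when the number of variables is fixed [23]. In that case one may ask for the whole convex hull of the feasible set, and for the time needed to write it down. We study this question for any nonempty polytope $P=\{x\in\mathbb R^n:Ax\le b\}$, where $n\ge2$ is fixed, there are $m$ inequalities, and the entries of $A$ and $b$ are integers of absolute value at most $2^\varphi$. We write $Q=\operatorname{conv}(P\cap\mathbb Z^n)$ and $q=\lfloor n/2\rfloor$. In the knapsack case the system consists of $x\ge0$ and of inequalities with positive coefficients.

For knapsack sets with two variables, Agra and Constantino [1] used Hilbert bases to obtain all vertices and facets of $Q$. In our notation their algorithm takes $O(m^2\varphi)$ arithmetic operations. Harvey [18] needs $O(m\varphi)$ operations for any polygon, and shows that $Q$ can have that many edges. The algorithm of Har-Peled [16] for planar convex sets spends $O(\varphi)$ steps on each vertex. Since the numbers involved have about $\varphi$ bits, these bounds amount to about $m\varphi^2$ bit operations in total, or $\varphi^2$ per vertex.

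For $n\ge3$, subdivisions into dyadic boxes were used to bound the number of vertices by Shevchenko (see [24]), Hayes and Larman [19], and Cook, Hartmann, Kannan and McDiarmid [10]. Chirkov combined them with a covering by simplices and obtained the bound $O(m^q\varphi^{n-1})$. This order cannot be improved, by results of Veselov, of Bárány, Howe and Lovász [3], and of Chirkov; see the survey [25]. The published bounds for faces of higher dimension are weaker [6, 25]. Shevchenko [24] and Hartmann [17] gave polynomial algorithms for $Q$, based on Lenstra's algorithm. Even with Eisenbrand's faster method [13], solving an integer program in each box costs about $\varphi$ operations per box, and the points that are not vertices must still be removed. We know of no earlier algorithm for $n\ge3$ whose cost matches the number of vertices.

We prove two results, for any fixed $\varepsilon>0$. The first (Theorem 11) lists the vertices of $Q$ with $O(m^q\varphi^{n-1}\log m+m^{q+\varepsilon})$ expected arithmetic operations. For fixed $m$ this is $O(\varphi^{n-1})$, which is optimal in the worst case in every fixed dimension. The second (Theorem 18) gives the complete description of $Q$ with $\tilde O((m^{q+\varepsilon}+T)\varphi)$ expected bit operations. Here $T$ is the number of flags (maximal chains of faces) of $Q$, and $\tilde O$ hides a power of $\log(m\varphi)$. If $Q$ has $f$ facets, the bound is $\tilde O((m^{1+\varepsilon}+f)\varphi)$ for three variables, and $\tilde O((m+f)\varphi)$, without randomization, for two. The latter never exceeds the bit bound that follows from [18] by more than logarithmic factors, and it saves a factor of nearly $\varphi$ when $f=O(m)$.

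Section 2 collects the tools on reduced bases and search trees, and shows that a point which is not a vertex has a local certificate. Section 3 finds the vertices by a walk that carries a reduced basis from one box to the next. Section 4 solves fractional integer programs in nearly linear time and uses them to pass from one flag to another. Section 5 states what remains open.

## 2. Reduced Bases, Local Certificates and Search Trees

Hidden constants, including the exponents hidden by $\tilde O$, depend only on $n$ and $\varepsilon$. We assume $\varphi\ge2$. An integer is *short* if it has $O(\varphi)$ bits, and a rational is short if it is a quotient of short integers. An *operation* is an addition, subtraction, multiplication, comparison or division with remainder of short integers. An operation, or a greatest common divisor of short integers, costs $\tilde O(\varphi)$ bit operations. Memory has random access. Inequalities and absolute values of vectors are understood componentwise, and $\mathbf 1$ is the vector of ones.

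Replacing an integer system $Ax\le b$ by $2Ax\le2b+\mathbf 1$ does not change its integer points, and it turns a nonempty polytope into a full-dimensional one. We call this *padding*, and we assume that $P$ has been padded. The slack vector $s(x)=b-Ax$ then satisfies
$$s(y)\ge\mathbf 1\quad\text{for all }y\in P\cap\mathbb Z^n.\tag{1}$$
By Cramer's rule the vertices of $P$ are short. We fix a cube $B\supseteq P$ with short integer bounds.

A full-dimensional polytope with $k$ short inequalities has a *dissection* into $O(k^q)$ full-dimensional simplices, spanned by its vertices and with disjoint interiors. One is found with $O(k\log k+k^q)$ expected operations. To do so, perturb the right-hand sides symbolically, compute the face lattice by [9], take a pulling triangulation, and let the perturbation tend to zero, discarding the simplices that collapse.

A *frame* is a nonsingular $d\times d$ matrix $Z$, where $d\le n$. It defines the norm $\|w\|_Z=\|Z^{-1}w\|_2$. A basis $e_1,\dots,e_d$ of $\mathbb Z^d$ is *reduced* for $Z$ if $\prod_i\|e_i\|_Z\le C/|\det Z|$. The constant $C=C(n)$ is taken large enough to include the LLL-reduced bases of [22] and the bases computed in [15]. A reduced basis for a short frame is short. By Cramer's rule and Hadamard's inequality it satisfies
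$$|t_i|\,\|e_i\|_Z\le C\,\Big\|\sum_jt_je_j\Big\|_Z\quad\text{for all }t\in\mathbb R^d.\tag{2}$$

**Proposition 1** (Eisenbrand and Rote [15]). *In fixed dimension, a reduced basis for a short frame can be computed with $\varphi\log^{O(1)}\varphi$ bit operations.*

When the norm changes only a little, a basis can be updated at constant cost. Following a reduced basis along a family of norms is also the idea of Lagarias' geodesic continued fractions [21]. Let $M\subset\mathbb R^n$ be a convex body symmetric about the origin. We say that $Z$ *fits* $M$ if the columns of $Z$ lie in $M$ and $M\subseteq Z[-2,2]^n$. In that case
$$\{w:\|w\|_Z\le1/n\}\subseteq M\subseteq\{w:\|w\|_Z\le2n\}.\tag{3}$$
A *state* of $M$ is a frame that fits $M$, together with a basis that is LLL-reduced for it.

**Lemma 2.** *Let $M,M'$ be symmetric convex bodies with $\frac12M\subseteq M'\subseteq2M$. From a state of $M$ with short frame $Z$, a state of $M'$ is obtained with $O(1)$ operations and membership tests in $M'$. Its frame is $ZN/(4n)$, where $N$ is an integer matrix with bounded entries.*

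*Proof.* In the coordinates given by $Z$ we have $[-\frac1{2n},\frac1{2n}]^n\subseteq M'\subseteq[-4,4]^n$. So $O(1)$ tests determine $G=M'\cap\frac1{4n}\mathbb Z^n$. If $w\in M'$, then $M'$ contains $\frac12w+[-\frac1{4n},\frac1{4n}]^n$, and hence a whole grid cell containing $\frac12w$. Thus $M'\subseteq2\operatorname{conv}G$. Let $Z'$ consist of $n$ points of $G$ with the largest absolute determinant. Cramer's rule gives $G\subseteq Z'[-1,1]^n$, so $Z'$ fits $M'$.

Now run the LLL algorithm for $Z'$, starting from the old basis. Let $\Pi$ be the product, over $k$, of the volumes spanned by the first $k$ basis vectors. The $i$-th vector of an LLL-reduced basis has length within a constant factor of the $i$-th successive minimum [22]. By Minkowski's second theorem, $k$ independent lattice vectors span a volume of at least a constant times the product of the first $k$ minima. Hence, in the old norm, the old basis minimizes $\Pi$ up to a constant factor. The same holds in the new norm, because by (3) the two norms differ by a bounded factor. Every exchange divides $\Pi$ by a fixed number greater than one, and size reduction leaves $\Pi$ unchanged. So the algorithm stops after $O(1)$ exchanges and $O(1)$ operations. □

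A vertex of $Q$ is not the midpoint of two other integer points of $P$, and the vertex bounds quoted above rest on this fact. An algorithm also needs a converse, and the obvious one is false.

**Example 3.** The only integer points of the triangle with vertices $(1,0)$, $(0,1)$, $(-1,-1)$ are these three and the origin. The origin is not a vertex, and it is not the midpoint of two of the others.

The next lemma supplies the converse that we need. The estimate of barycentric coordinates in its proof is due to Hensley [20]; we include the short argument.

**Lemma 4.** *There is a constant $\kappa=\kappa(n)\ge1$ with the following property. If $v\in P\cap\mathbb Z^n$ is not a vertex of $Q$, then $v$ is a convex combination of points $y\in P\cap\mathbb Z^n$ with $y\ne v$ and $s(y)\le\kappa s(v)$.*

*Proof.* Among the lattice simplices of positive dimension in $P$ that contain $v$ in their relative interior, choose one with the fewest integer points. Let $y_0,\dots,y_d$ be its vertices. Then $v$ is the only integer point of its relative interior. Otherwise we could subdivide at another such point, and $v$ would lie in the relative interior of a simplex of positive dimension that misses some $y_i$.

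Write $v=\sum_i\lambda_iy_i$ with $\sum_i\lambda_i=1$ and $\lambda_0\ge\dots\ge\lambda_d>0$. Fix $k<d$ and put $N=\lceil2n/\lambda_k\rceil$. By Dirichlet's theorem there are integers $r$ and $p_0,\dots,p_k$ with $1\le r\le N^n$ and $|r\lambda_i-p_i|<1/N$ for $i\le k$. Suppose that $\lambda_{k+1}\le1/(2nN^n)$. Then
$$\Big|r-\sum_{i\le k}p_i\Big|<\frac nN+r\sum_{i>k}\lambda_i\le1,$$
so $\sum_{i\le k}p_i=r$. The integer point $(r+1)v-\sum_{i\le k}p_iy_i$ therefore has barycentric coordinates $(r+1)\lambda_i-p_i>0$ for $i\le k$, and $(r+1)\lambda_i>\lambda_i$ for $i>k$. It is a second integer point of the relative interior, a contradiction.

Thus $\lambda_{k+1}>1/(2nN^n)$. Since $\lambda_0\ge1/(n+1)$, induction gives $\lambda_d\ge1/\kappa$ for some $\kappa$ depending only on $n$. Finally, $s(v)=\sum_i\lambda_is(y_i)$ and all slacks are nonnegative, so $s(y_i)\le\kappa s(v)$. □

To avoid reading all $m$ inequalities at each step we use a tree of the kind introduced by Clarkson [7].

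**Proposition 5.** *There is a rooted tree of height $O(\log\log m)$ whose nodes store sets of inequalities of $P$. The root stores a system defining $P$, each child stores a subset of the set of its parent, and each leaf stores $O(1)$ inequalities. Each inner node $H$ has a distinguished child $R$, its sample. Moreover:*

*(i) given a short point $x\in B$ that satisfies $R$, a child containing all members of $H$ violated by $x$ is found with $O(\log m)$ operations;*

*(ii) whether a short point lies in $P$ is decided with $O(\log m)$ operations.*

*The tree is built with $O(m^{q+\varepsilon})$ expected operations. For $n=2$ it is built deterministically with $O(m\log m)$ operations.*

*Proof.* Let $0<\gamma\le\frac12$ be a small constant. A node with $k=|H|$ is a leaf if $k$ is below a large constant. Otherwise form $R$ by $r=\lceil k^\gamma\rceil$ independent uniform draws from $H$.

There are $O(k^n)$ points determined by $n$ hyperplanes of $H$ and $B$. If one of them violates more than $(n+1)k^{1-\gamma}\ln k$ members of $H$, then it satisfies $R$ with probability at most $k^{-n-1}$. So, with probability at least $\frac12$, no vertex of the polytope defined by $B$ and $R$ violates that many. We repeat the draw until this holds, and dissect that polytope into $O(r^q)$ simplices. Each simplex gives a child, which stores the members of $H$ violated by some vertex of the simplex.

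The method of Dobkin and Lipton [11] locates a point among $N$ hyperplanes with $O(\log N)$ operations, after $N^{O(1)}$ operations of preprocessing. It uses $n$ rounds of intersection and projection, so its numbers are short. We apply it to the facets of the simplices. With $O(\log k)$ operations we then either find a simplex containing $x\in B$, or learn that $x$ violates $R$. This gives (i). All children have size at most $k^{1-\gamma/2}$. Hence the height is $O(\log\log m)$, and the costs $O(\log k)$ along a path sum to $O(\log m)$. This gives (ii).

A node costs $kr^{O(1)}$ expected operations, which is $O(k^{1+\varepsilon})$ if $\gamma$ is small. The $(q+\varepsilon)$-th powers of the sizes of its children sum to at most
$$r^{q+\varepsilon}+O\big(r^q(k^{1-\gamma}\ln k)^{q+\varepsilon}\big)=o(k^{q+\varepsilon}).$$
By induction the tree costs $O(m^{q+\varepsilon})$.

For $n=2$, discard the redundant inequalities and order the others cyclically as edges of $P$. In each node let $R$ consist of every $\lceil\sqrt k\,\rceil$-th member, and let the other children be the runs between consecutive members of $R$. The edges violated by a point form a cyclic interval. Binary search finds one of them, or shows that there is none, which gives (ii). If the point satisfies $R$, the interval lies between the two members of $R$ on either side of that edge, which gives (i). Each level of the tree has total size at most $m$. □

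## 3. The Vertices of the Integer Hull

Fix a dissection $\mathcal S$ of $P$. A *corner* is a simplex of $\mathcal S$ with one vertex $c_0$ singled out. Its other vertices, in a fixed order, are $c_1,\dots,c_n$. For a given corner and $j\in\mathbb Z^n$ put
$$\tau(j)=1+\sum_{k=1}^n2^{j_k},\qquad x(j)=\frac1{\tau(j)}\Big(c_0+\sum_{k=1}^n2^{j_k}c_k\Big),$$
$$\sigma(j)=s(c_0)+\sum_{k=1}^n2^{j_k}s(c_k),\qquad M(j)=\{w\in\mathbb R^n:(n+2)|Aw|\le\sigma(j)\}.$$
The point $x(j)$ is interior to $P$, and $\sigma(j)=\tau(j)s(x(j))$. Hence $w\in M(j)$ if and only if both points $x(j)\pm(n+2)w/\tau(j)$ lie in $P$, so a test in $M(j)$ is two tests in $P$. Up to translation and scaling, $M(j)$ is the Macbeath region of $x(j)$ (see [2]). It reflects all the constraints of $P$, and not only the simplex. From the definition,
$$M(j)\subseteq M(j')\ \text{ if }j\le j',\qquad M(j+\mathbf 1)\subseteq2M(j).\tag{4}$$
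So Lemma 2 takes a state of $M(j)$ to a state of $M(j')$ whenever $\|j-j'\|_\infty\le1$. We call $j$ *free* if $M(j)\cap\mathbb Z^n=\{0\}$.

Choose a positive integer $J=O(\varphi)$ such that $2^{-J}\sum_{k=1}^ns(c_k)\le\mathbf 1$ for every corner, and let
$$U=\{u\in\mathbb Z^n:u_n=0,\ |u_k|\le J+1\text{ for all }k\}.$$

**Lemma 6.** *The point $-J\mathbf 1$ is free. For each $u\in U$ there is a largest integer $t$, denoted by $\theta(u)$, such that $u+t\mathbf 1$ is free, and $|\theta(u)|=O(\varphi)$. If $\|u-u'\|_\infty\le1$ then $|\theta(u)-\theta(u')|\le1$.*

*Proof.* Let $j\le-J\mathbf 1$ and $w\in M(j)\cap\mathbb Z^n$. Every row $a_i$ that is tight at $c_0$ has $\sigma_i(j)\le1$, and so $a_iw=0$. These rows have rank $n$. Hence $w=0$ and $j$ is free.

The rows that are tight at all of $c_1,\dots,c_n$ are parallel. As $n\ge2$, some short integer vector $w\ne0$ is orthogonal to them. Every other row has $\sigma_i(j)\ge2^{\min_kj_k-O(\varphi)}$. So $w\in M(j)$ once all $j_k$ exceed a suitable multiple of $\varphi$. This proves the statements on $\theta(u)$.

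The last claim follows from (4), because $u'+(t-1)\mathbf 1\le u+t\mathbf 1$, and symmetrically. □

Next we assign each $v\in P\cap\mathbb Z^n$ to one corner and one element of $U$. For all small $\delta>0$, the point $v+(\delta,\delta^2,\dots,\delta^n)$ is interior to one and the same simplex of $\mathcal S$. In this simplex let $c_0$ be the first vertex at which $v$ has its largest barycentric coordinate. This defines the *corner of $v$*. Write $v=\sum_{k=0}^n\lambda_kc_k$ in barycentric coordinates, and for $k=1,\dots,n$ put
$$\mu_k=\frac{\lambda_k}{\lambda_0}+2^{-J},\qquad u_k(v)=\Big\lfloor\log_2\frac{\mu_k}{\mu_n}\Big\rfloor,\qquad t(v)=\lfloor\log_2\mu_n\rfloor.$$
Since $2^{-J}\le\mu_k\le2$, we have $u(v)\in U$. Let $j(v)=u(v)+t(v)\mathbf 1$.

The algorithm visits $U$ along a spanning tree of depth $O(\varphi)$ rooted at $0$, in which neighbors differ by one in one coordinate. For instance, the parent of $u$ can be obtained by moving its last nonzero coordinate one step towards zero.

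**Algorithm IH1**

For each corner do:

(a) *Initialization.* Compute a state of $M(-J\mathbf 1)$. Update it along $t\mathbf 1$, for $t=-J,-J+1,\dots$, until $\theta(0)$ is found.

(b) *Walk.* To pass from $u$ to a child $u'$, compute states for the three points $u'+t\mathbf 1$ with $|t-\theta(u)|\le1$. The largest of these $t$ that gives a free point is $\theta(u')$. Keep its state.

(c) *Local test.* At each $u\in U$, with $j=u+\theta(u)\mathbf 1$, compute
$$Y=P\cap\mathbb Z^n\cap\big(x(j)+4\kappa(n+2)M(j)\big).$$
Output each vertex $v$ of $\operatorname{conv}Y$ whose corner is the current one and which satisfies $u(v)=u$ and $t(v)\le\theta(u)$.

**Lemma 7.** *Let $v\in P\cap\mathbb Z^n$, and consider the corner of $v$.*

*(i) If $v$ is a vertex of $Q$, then $t(v)\le\theta(u(v))$.*

*(ii) If $t(v)\le\theta(u(v))$, then the set $Y$ computed at $u(v)$ contains every $y\in P\cap\mathbb Z^n$ with $s(y)\le\kappa s(v)$.*

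*Proof.* We have
$$s(c_0)+\sum_{k=1}^n\mu_ks(c_k)=\frac{s(v)}{\lambda_0}+2^{-J}\sum_{k=1}^ns(c_k).$$
By (1) and $\frac1{n+1}\le\lambda_0\le1$, this vector lies between $s(v)$ and $(n+2)s(v)$. Moreover $2^{j_k(v)}\le\mu_k<4\cdot2^{j_k(v)}$. Therefore
$$\tfrac14s(v)\le\sigma(j(v))\le(n+2)s(v).\tag{5}$$

If $j(v)$ is not free, then by (5) some integer $w\ne0$ has $|Aw|\le s(v)$. Then $v\pm w\in P$, and $v$ is not a vertex. This proves (i).

For (ii), the point $j=u(v)+\theta(u(v))\mathbf 1$ satisfies $j\ge j(v)$. So (5) gives $0\le s(y)\le4\kappa\sigma(j)$. Also $0\le s(x(j))\le\sigma(j)$. Hence $|A(y-x(j))|\le4\kappa\sigma(j)$, which means that $y\in Y$. □

**Proposition 8.** *Every point output by Algorithm IH1 is a vertex of $Q$.*

*Proof.* Let $v$ be output, and suppose that it is not a vertex of $Q$. By Lemmas 4 and 7(ii), it is a convex combination of other points of $Y$. So it is not a vertex of $\operatorname{conv}Y$, a contradiction. □

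**Proposition 9.** *Algorithm IH1 outputs every vertex of $Q$ exactly once.*

*Proof.* A vertex $v$ can be output only in its own corner and at $u(v)$. There $t(v)\le\theta(u(v))$ and $v\in Y$, by Lemma 7. Since $Y\subseteq Q$, the point $v$ is a vertex of $\operatorname{conv}Y$. □

**Proposition 10.** *Algorithm IH1 uses $O(|\mathcal S|\varphi^{n-1})$ operations and membership tests of short points in $P$.*

*Proof.* Suppose that we have a state of $M(j)$ and that no basis vector lies in $M(j)$. Then $\|e_i\|_Z>1/n$ for all $i$, by (3). Let $x$ be a short point and $c$ a constant. By (2) and (3), for every $y\in x+cM(j)$ the coordinates of $y-x$ in the basis are at most $2n^2cC$ in absolute value. So $x+cM(j)$ has $O(1)$ integer points, and they are found with $O(1)$ operations and tests.

This decides whether $j$ is free: if some $e_i$ lies in $M(j)$ the answer is no, and otherwise we take $x=0$ and $c=1$. For free $j$ it also computes $Y$, and shows that $|Y|=O(1)$. The conditions in (c) take $O(1)$ further operations. The corner is checked by lexicographic sign tests on barycentric coordinates, and the other two conditions by comparisons with tabulated powers of two. With Lemmas 2 and 6, steps (b) and (c) cost $O(1)$ for each of the $O(\varphi^{n-1})$ elements of $U$.

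For step (a), let $M=M(-J\mathbf 1)$. The entries of $\sigma(-J\mathbf 1)$ are positive and short, and $A$ has rank $n$. So there is $L=O(\varphi)$ with $2^{-L}[-1,1]^n\subseteq M\subseteq2^L[-1,1]^n$. The bodies $M_i=M\cap2^i[-1,1]^n$ satisfy $M_i\subseteq M_{i+1}\subseteq2M_i$. The frame $2^{-L}I$ and the unit vectors form a state of $M_{-L}$. Thus $2L$ updates give a state of $M_L=M$, and $O(\varphi)$ more give $\theta(0)$.

Every state is reached from the first one by a chain of $O(\varphi)$ updates. By Lemma 2 its frame, stored with the common denominator $2^L(4n)^i$ after $i$ updates, is short. Its reduced basis is therefore short too. Every other number comes from the corner, the state and the table by $O(1)$ operations. Finally, there are $(n+1)|\mathcal S|$ corners. □

Since $|\mathcal S|=O(m^q)$, Propositions 5, 8, 9 and 10 give our first result. For fixed $m$, the dissection and the membership tests can be done by brute force.

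**Theorem 11.** *Fix $n\ge2$ and $\varepsilon>0$. Let $P\subset\mathbb R^n$ be a nonempty polytope given by $m$ inequalities with integer coefficients of absolute value at most $2^\varphi$. The vertices of $Q$ can be listed, each once, with*
$$O\big(m^{\lfloor n/2\rfloor}\varphi^{n-1}\log m+m^{\lfloor n/2\rfloor+\varepsilon}\big)$$
*expected arithmetic operations on integers of $O(\varphi)$ bits. If $m$ is also fixed, $O(\varphi^{n-1})$ operations suffice deterministically.*

**Remark 12.** Veselov proved that a single knapsack constraint can give $\Omega(\varphi^{n-1})$ vertices [25, Theorem 6]. So the bound for fixed $m$ is optimal. By Chirkov's lower bound [25, Theorem 7], the general bound is within a factor $O(\log m)$ of the worst-case output size when $\varphi\ge m^\varepsilon$. For $n=2$, Theorem 11 does not improve on [18]; the improvement in the plane comes from the next section.

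## 4. The Complete Description of the Integer Hull

We obtain the faces by gift wrapping [5]. Each wrapping step is an instance of the following *fractional problem*. We are given affine functions $g,h$ and a polytope $K\subset\mathbb R^d$, $d\le n$, defined by $k$ inequalities, one of which is $g\ge1$. All coefficients are short integers. We must minimize $\rho=h/g$ over $K\cap\mathbb Z^d$, or report that this set is empty.

As in [13], we slide the objective until the part of $K$ that it cuts off is flat, and then branch as in [23]. Nearly linear bit complexity is known for two variables and a linear objective [14]. To reach it here we can afford only logarithmically many basis reductions, so we search in a short list of objective values.

Suppose that $d\ge1$ and $K$ is nonempty, and pad it, so that $g\ge\frac12$ on $K$. Let $\rho_1<\dots<\rho_l$ be the values of $\rho$ at its vertices, and let
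$$K_\beta=\{x\in K:h(x)-\beta g(x)\le0\}.$$
The *levels* are $\rho_l$ and the numbers
$$\rho_a+2^{-i}(\rho_{a+1}-\rho_a),\qquad\rho_{a+1}-2^{-i}(\rho_{a+1}-\rho_a)\qquad(1\le a<l,\ 1\le i\le L),$$
where $L$ is a sufficiently large multiple of $\varphi$. Each level is short and is easily computed from its position in the sorted list. For every level $\beta$ the polytope $K_\beta$ is full-dimensional, and $K_{\rho_l}=K$.

To *probe* a level $\beta$, choose a simplex of largest volume spanned by vertices of $K_\beta$. Let $Z$ be formed by its edge vectors at one vertex $v_0$. By maximality, $K_\beta\subseteq v_0+Z[-1,1]^d$. The simplex contains the $\|\cdot\|_Z$-ball of radius $1/(2d^2)$ about its centroid. Compute a reduced basis for $Z$. There are two outcomes.

- If $\|e_i\|_Z\le d^{-3}$ for all $i$, then rounding the coordinates of the centroid in this basis gives an integer point of $K_\beta$. We call $\beta$ *fat*.
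- Otherwise $\|e_i\|_Z>d^{-3}$ for some $i$. By (2), the $i$-th coordinate $t_i$ in this basis varies by $O(1)$ over $K_\beta$. We call $\beta$ *flat*.

**Algorithm FP**

(a) If $d=0$ or $K$ is empty, answer directly. Otherwise pad $K$ and compute $\rho_1,\dots,\rho_l$.

(b) Probe $\rho_l$. If it is flat, set $K'=K$ and go to (d). If it is fat and $l=1$, return the point found.

(c) Bisect the list of levels, keeping a flat level below a fat one, until they are consecutive levels $\beta<\beta'$. Set $K'=K_{\beta'}$.

(d) Take the basis and the coordinate $t_i$ given by the flat probe, of $\rho_l$ in (b) or of $\beta$ in (c). Substitute each integer value that $t_i$ takes on $K'$ into the unpadded system, and solve the resulting problem in $d-1$ variables. Return the best point, if there is one.

**Lemma 13.** *Let $l\ge2$. (i) For the smallest level $\beta$, the polytope $K_\beta$ has no integer point. (ii) For consecutive levels $\beta<\beta'$ there is a point $z$ with $\frac45z+\frac15K_{\beta'}\subseteq K_\beta$.*

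*Proof.* The affine function $h-\rho_1g$ is nonnegative on $K$ and not identically zero. An integer point $y$ of $K$ is interior, so $\rho(y)>\rho_1$. Both numbers are short, so they differ by at least $2^{-O(\varphi)}$. This gives (i) when $L$ is large.

For (ii), let $z\in K$ maximize $\beta g-h$, and let $\psi>0$ be the maximum. It suffices to show that $h-\beta g\le4\psi$ on $K_{\beta'}$.

First let $\beta$ and $\beta'$ lie in the same open interval $(\rho_a,\rho_{a+1})$. By the choice of the levels,
$$\beta'-\beta\le\min\{\beta-\rho_a,\ \rho_{a+1}-\beta'\}.\tag{6}$$
Write $x\in K_{\beta'}$ as a convex combination $\sum_v\lambda_vv$ of the vertices of $K$, and put $w_v=\lambda_vg(v)\ge0$. Let $\sum_+$ run over the vertices with $\rho(v)>\beta'$, and $\sum_-$ over the others, which have $\rho(v)<\beta$. Then
$$\begin{aligned}h(x)-\beta g(x)&\le\textstyle\sum_+w_v(\rho(v)-\beta)\le2\sum_+w_v(\rho(v)-\beta')\\&\le\textstyle2\sum_-w_v(\beta'-\rho(v))\le4\sum_-w_v(\beta-\rho(v))\le4\psi.\end{aligned}$$
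The second and fourth inequalities use (6), and the third uses $x\in K_{\beta'}$.

In the remaining case $\beta<\rho_a\le\beta'$ for some $a\ge2$. Then $\beta'-\beta\le2^{1-L}(\rho_l-\rho_1)$ and $\beta\ge\frac12(\rho_1+\rho_2)$. The latter gives $\psi\ge\frac14(\rho_2-\rho_1)\ge2^{-O(\varphi)}$. On $K_{\beta'}$ we have $h-\beta g\le(\beta'-\beta)\max_Kg$, and this is at most $\psi$ when $L$ is large. □

**Proposition 14.** *Algorithm FP solves the fractional problem with $k^{O(1)}\varphi\log^{O(1)}\varphi$ bit operations.*

*Proof.* If $l=1$, then $\rho$ is constant and any integer point is optimal. In (c) the largest level is fat, and the smallest is flat by Lemma 13(i). So the bisection can start, and it does not need the outcomes to be monotone. Since $\beta'$ is fat, $K_{\beta'}$ contains an integer point, and hence every optimal one. By Lemma 13(ii), $t_i$ varies over $K_{\beta'}$ at most five times as much as over $K_\beta$. Thus, whether (d) is reached from (b) or from (c), it creates $O(1)$ subproblems, which together contain all optimal points.

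There are $k^{O(1)}\varphi$ levels, so there are $O(\log(k\varphi))$ probes. Each takes $k^{O(1)}$ operations by brute force, and one application of Proposition 1. The recursion has depth at most $n$, so all data remain short. □

A *query* is a fractional problem over the inequalities of $P$ and an additional system $E$ of $O(1)$ short integer inequalities, which includes $g\ge1$. Equations are written as pairs of inequalities.

We may assume that $\rho$ is injective on the integer points of $B$ with $g\ge1$. Indeed, for two such points $x\ne y$, the integer vector $g(y)(x,1)-g(x)(y,1)$ is nonzero and short. So, for a large short integer $W$, the function $\ell(x)=W^n+\sum_{i=1}^nW^{i-1}x_i$ satisfies $g(y)\ell(x)\ne g(x)\ell(y)$ for all such pairs. Replacing $h$ by $Nh+\ell$, for a still larger short integer $N$, breaks all ties and preserves all strict comparisons.

The next procedure applies Clarkson's method [8] to the tree of Proposition 5, in the spirit of Chan's linear programming queries [4]. Given a set $\mathcal N$ of nodes, it minimizes $\rho$ over the integer points of $B$ that satisfy $E$ and all inequalities stored in $\mathcal N$.

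**Algorithm Solve$(\mathcal N)$**

(a) If all nodes of $\mathcal N$ are leaves, apply Algorithm FP and return its answer.

(b) Let $\mathcal N'$ consist of the leaves in $\mathcal N$ and the samples of the inner nodes in $\mathcal N$.

(c) Repeat $2^n+1$ times: call Solve$(\mathcal N')$. If it reports infeasibility, report the same and stop. If it returns $x$, then for each inner node of $\mathcal N$ add to $\mathcal N'$ the child given by Proposition 5(i) for $x$.

(d) Return the last $x$.

**Proposition 15.** *Once the tree is built, a query is answered with $\tilde O(\varphi)$ bit operations.*

*Proof.* We prove that Solve is correct by induction on the largest height of a node in $\mathcal N$. The recursive calls solve relaxations, so a report of infeasibility is correct. Let $\rho^*$ be the optimal value for $\mathcal N$, with $\rho^*=\infty$ if there is no solution.

Doignon's theorem [12] states that a finite family of convex sets in $\mathbb R^n$ with no common integer point has a subfamily of at most $2^n$ sets with none. Apply it to the intersections of the halfspaces stored in $\mathcal N$ with the convex set $\{x\in B:x\text{ satisfies }E,\ \rho(x)<\rho^*\}$. It gives a set $D$ of at most $2^n$ inequalities of $\mathcal N$ that exclude every integer point of this convex set.

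Suppose that a round returns a point $x$ which is not the optimum for $\mathcal N$. By injectivity $\rho(x)<\rho^*$, so $x$ violates a member of $D$. This member was not stored in $\mathcal N'$, so it belongs to an inner node of $\mathcal N$, and the round adds it. This can happen at most $2^n$ times. Once the optimum is returned, it is returned in all later rounds. Hence Solve is correct.

The recursion has depth $O(\log\log m)$. Each step multiplies the number of calls, and the size of $\mathcal N$, by at most $2^n+2$. Starting from the root, both remain $\log^{O(1)}m$. The bound follows from Propositions 5 and 14. □

Let $d=\dim Q\ge1$. A *flag* of $Q$ is a chain of faces $F_0\subset\dots\subset F_d=Q$ with $\dim F_k=k$, and we put $F_{-1}=\emptyset$. For each $k<d$, exactly one other flag differs from it only in $F_k$. These exchanges connect all the flags of a polytope. We represent a flag by integer points $p_k\in F_k\setminus F_{k-1}$, so that $F_k=Q\cap\operatorname{aff}(p_0,\dots,p_k)$.

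**Algorithm IH2**

(a) Build the tree and compute the affine hull of $Q$. If $Q$ is empty or a point, stop. Otherwise compute one flag.

(b) For each flag found and each $k=0,\dots,d-1$ do:

(b.1) Compute affine functions $g,h$ with short integer coefficients such that $g$ vanishes at $p_0,\dots,p_k$, $g(p_{k+1})>0$, $h$ vanishes at $p_0,\dots,p_{k-1}$, and $h(p_k)>0$.

(b.2) Find an integer point $p'$ of $P\cap\operatorname{aff}(p_0,\dots,p_{k+1})$ that minimizes $h/g$ subject to $g\ge1$.

(b.3) Record the flag represented by $p_0,\dots,p_{k-1},p',p_k,p_{k+2},\dots,p_d$, if it is new.

**Example 16.** Take the set $8x_1+15x_2\le202$, $4x_1+27x_2\le302$, $x\ge0$ of [1, Example 5], and the flag represented by $(25,0),(0,0),(0,11)$. For $k=1$ we may choose $g=x_2$ and $h=25-x_1$. The minimum of $h/g$ is $11/6$, attained at $(14,6)$. The new edge is defined by $h-\frac{11}6g\ge0$, that is, by $6x_1+11x_2\le150$.

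**Lemma 17.** *Step (a) needs $O(1)$ queries. Steps (b.1)–(b.3) produce the other flag that differs from the given one only in $F_k$.*

*Proof.* We begin with (b). As $F_k$ is a facet of $F_{k+1}$, the function $g$ is nonnegative on $F_{k+1}$ and vanishes there exactly on $F_k$. Similarly, $h\ge0$ on $F_k$. The problem in (b.2) is feasible because of $p_{k+1}$; let $\beta$ be its value. Every integer point of $F_{k+1}$ has $g=0$ or $g\ge1$, and in both cases $h-\beta g\ge0$. So this inequality defines a face of $F_{k+1}$. The face contains $F_{k-1}$ and $p'$ but not $p_k$. It is therefore the other $k$-face between $F_{k-1}$ and $F_{k+1}$, and the new list represents the required flag.

For (a), the affine hull of the integer points of $P$ in a given short affine subspace is found with $O(1)$ queries with $g=1$. First find one point. Then maximize and minimize the functions in a system of equations for the affine hull of the points found so far. Either this gives an affinely independent point, or the affine hull is complete.

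Let $G$ be a face of positive dimension with known affine hull. Minimizing a linear function that is not constant on $G$ gives a nonempty proper face $F=G\cap\{g=0\}$, where $g$ has integer coefficients and $g\ge0$ on $G$. If $F$ is not a facet of $G$, choose $h$ vanishing on $F$ whose restriction to $\operatorname{aff}G$ is not a multiple of $g$. Let $\beta$ be the minimum of $h/g$ over the integer points of $G$ with $g\ge1$. As above, $h-\beta g\ge0$ defines a proper face of $G$ that strictly contains $F$. After at most $n$ such steps we have a facet of $G$. Descending from $G=Q$ gives a flag, and integer points that span its faces. There are $O(1)$ steps in all, so the data remain short. □

**Theorem 18.** *Fix $n\ge2$ and $\varepsilon>0$. Let $P\subset\mathbb R^n$ be a nonempty polytope given by $m$ inequalities with integer coefficients of absolute value at most $2^\varphi$, and let $Q$ have $T$ flags and $f$ facets. The affine hull, the vertices, the facet-defining inequalities and the face lattice of $Q$ can be computed with*
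$$\tilde O\big((m^{\lfloor n/2\rfloor+\varepsilon}+T)\,\varphi\big)$$
*expected bit operations. For $n=3$ this is $\tilde O((m^{1+\varepsilon}+f)\varphi)$. For $n=2$, $\tilde O((m+f)\varphi)$ bit operations suffice deterministically.*

*Proof.* By Lemma 17 and the connectivity of the flags, Algorithm IH2 finds all flags with $O(T+1)$ queries. The points $p_k$ are integer points of $P$, so the data of the queries do not grow. The points $p_0$ are the vertices. For $k=d-1$, the inequality $g\ge0$ of (b.1) defines the facet $F_{d-1}$. Every incidence between faces occurs in some flag.

To recognize repetitions, label $F_k$ by the reduced row echelon form, in lowest terms, of the matrix with rows $(p_0,1),\dots,(p_k,1)$. Keep the labels of the faces and flags in balanced search trees. A flag is determined by at most $n$ vertices, and Propositions 9 and 10 bound the number of vertices by $O(m^q\varphi^{n-1})$. So a search takes $O(\log(m\varphi))$ comparisons.

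The general bound now follows from Propositions 5 and 15. For $n\le3$ we have $T=O(f+1)$, by Euler's formula. Only the construction of the tree is randomized, and for $n=2$ it is deterministic and takes $O(m\log m)$ operations. □

## 5. Conclusions

For any fixed numbers of variables and constraints, the vertices of a multiple integer knapsack polyhedron can be listed with a number of arithmetic operations that is optimal in the worst case. The complete description costs, after preprocessing and up to logarithmic factors, one arithmetic operation on $\varphi$-bit numbers per flag. With two variables the total cost is within such factors of the cost of reading $m$ inequalities and writing $f$ inequalities with $\varphi$-bit coefficients.

When $m$ grows, we do not know whether the factor $\log m$ and the additive term in Theorem 11 can be removed. For $n\ge4$, Theorem 18 is stated in terms of flags rather than faces, and we prove no new bound on their number. The hidden constants, in particular that of Lemma 4, grow very fast with $n$, and we report no computational tests.
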